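# SMOOTHED COMPLEXITY OF MULTIPARAMETRIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program in $n$ variables which depends on $k$ parameters can have exponentially many optimal active sets, even when $k=1$. We show that a small random perturbation makes their expected number polynomial for every fixed $k$.

Suppose that the inequality constraints are Lipschitz, that the parameters enter linearly in the cost and in equality constraints, and that the parameters and their dual prices are restricted to bounded sets. If the cost is strongly convex and the constraint bounds receive independent Laplace perturbations of scale $\sigma$, the expected number of optimal active sets is at most $(C+Cn/(k\sigma))^k$. The constant $C$ depends only on the bounds just mentioned and on the modulus of convexity. It does not depend on the number of constraints, and no nondegeneracy is assumed.

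Strong convexity can be replaced by a random linear term in the cost. For nonlinear constraints this requires a bounded domain and costs a factor $n^{k/2}$, up to logarithms. The exponent of $1/\sigma$ is best possible. Applications are given to the steering of phase I-phase II homotopies, to explicit predictive control and to projections of polytopes.

## I. Introduction

Polak, Trahan and Mayne [1] treat a nonlinear program as a problem with two costs, the objective and the largest constraint violation. Their algorithms, which they compare with the combined phase I-phase II simplex method, balance these costs by a weight. In their example, a change in the weight changes both the route taken and the work required.

This raises the question of how much combinatorial structure lies between the starting point and the solution. If the balance is fixed in advance, one follows a program with one parameter. If it may be adjusted in the light of the data, one must control all the optimal active sets of a program with at least two parameters. With $k$ parameters, the same count determines the size of a trade-off surface, or of an explicit predictive controller for a system with $k$ states [2]. In the worst case it is exponential already for $k=1$ [3,4].

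For one parameter, random perturbations are known to help. The smoothed analysis of the simplex method [5,6,7,8] bounds the number of breakpoints of a parametric linear program. Kelner and Spielman [9], and Bach, Black, Huiberts and Kafer [10], do so without perturbing the constraint matrix. Li and Singer [11] treat the Lasso path. For several criteria, polynomial bounds are known for binary programs [12,13], where distinct solutions are well separated. For nonlinear programs there are qualitative results on generic nondegeneracy, such as [14]. We know of no polynomial smoothed bound for two or more parameters and an unrestricted number of continuous variables, even for linear or quadratic programs.

We prove such a bound for any number of parameters and for nonlinear, nondifferentiable convex programs with bounded prices. Section II gives a general counting model. Section III derives the bound for linear dependence on the parameters, and a bound with twice the exponent for Lipschitz dependence. Both exponents of $1/\sigma$ are sharp. Section IV contains the applications. Two proofs are deferred to Appendix A, and the lower bounds are in Appendix B.

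Several ingredients have precedents. The product of a multiplier and a slack measures separation in [8,10]. Moving the random data so as to isolate a solution resembles Ta-Shma's proof of the isolation lemma [15]. Our covering uses Minty's coordinates [16] in the manner of Dudley's approximation of convex bodies [17]. Appendix A uses the exponential offsets of Miller, Peng and Xu [18]. Appendix B uses the folding construction of Ben-Tal and Nemirovski [19], which was applied to smoothed lower bounds in [7].

## II. A Counting Model

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and let $|\cdot|$ denote the Euclidean norm. Let $Z\subset\mathbb R^n$ be nonempty, closed and convex. We write $\underline m=\{1,\dots,m\}$, and $1_A$ for the indicator vector of $A\subset\underline m$.

Our programs will have constraints $f^j(z)\le b^j$, $j\in\underline m$. Their cost will have modulus of convexity $\mu\ge0$ and will contain a term $\langle c,z\rangle$.

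**Assumption 1.** The functions $f^j:\mathbb R^n\to\mathbb R$, $j\in\underline m$, are convex and $L$-Lipschitz. □

**Assumption 2.** The $b^j$ are independent, with densities satisfying $p_j(x-s)\ge e^{-s/\sigma}p_j(x)$ for all $x\in\mathbb R$ and $s\ge0$. □

Thus $b^j$ may be an arbitrary nominal value plus a Laplace variable of scale $\sigma$. It may also be a nominal value minus an exponential variable of mean $\sigma$, in which case the perturbation only tightens the constraints.

**Assumption 3.** One of the following holds.

(a) $\mu>0$, and $c$ is fixed.

(b) $\mu=0$, and the $f^j$, $j\in\underline m$, are affine. The vector $c$ is independent of $b$ and has a density satisfying $p_0(c+v)\ge e^{-\|v\|_*/\tau}p_0(c)$ for all $c,v$.

(c) $\mu=0$, $c$ is as in (b), and $Z$ has diameter at most $R$. □

For the maximum norm, the condition on $c$ is met by independent Laplace perturbations of scale $\tau$.

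Fix integers $k,r\ge1$; $r$ will bound the size of the active sets. Let $\ell=\ln(4+512r^2LR/\sigma)$ in case (c), and define

$$
\eta=\frac{\mu\sigma^2}{16L^2}\ \text{ in case (a)},\qquad
\eta=\frac{\sigma\tau}{8L}\ \text{ in case (b)},\qquad
\eta=\frac{\sigma\tau}{256\,n\ell L}\ \text{ in case (c)},
\tag{1}
$$

$$
s=\frac{k\sigma}{2r},\qquad t=\frac{k\tau}{2rL},\qquad \varepsilon=\frac{\eta k^2}{r^2}.
\tag{2}
$$

The number $t$ is not used in case (a).

**Counting Model.** For each $A\subset\underline m$ with at most $r$ elements, we are given a nonrandom set $W_A\subset\mathbb R^m\times\mathbb R^n\times Z$ which is a projection of a Borel set. We say that $A$ *occurs* for the data $(b,c)$ if $(b,c,z)\in W_A$ for some $z$. □

Projections of Borel sets are universally measurable, so all the probabilities below are defined.

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that whenever $(b,c,z)\in W_A$, $(b',c',z')\in W_{A'}$ and

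$$
b-s1_A=b'-s1_{A'},
\tag{3}
$$

we have

(i) $f^j(z)-f^j(z')>s/2$ for all $j\in A\setminus A'$;

(ii) $\mu\|z-z'\|^2+\langle c-c',z-z'\rangle\le\varepsilon$.

Then the expected number of sets which occur is at most $2e^k$.

**Proof.** Let $C_A$ be the set of values of the random data for which $A$ occurs. We must bound $\sum_A\mathbb P(C_A)$. We shall translate the sets $C_A$ so that they become disjoint, while each keeps a fraction at least $e^{-k}$ of its probability.

(a) Here $C_A\subset\mathbb R^m$. Put $\tilde C_A=C_A-s1_A$. If $\tilde C_A$ meets $\tilde C_{A'}$ with $A\ne A'$, there are two triples which satisfy (3) and have $c=c'$. Exchanging them if necessary, we can choose $j\in A\setminus A'$. By (i), $L\|z-z'\|>s/2$. Hence

$$
\mu\|z-z'\|^2>\frac{\mu s^2}{4L^2}=\varepsilon,
$$

which contradicts (ii). The sets $\tilde C_A$ are therefore disjoint. By Assumption 2,

$$
\mathbb P(\tilde C_A)\ge e^{-rs/\sigma}\,\mathbb P(C_A)=e^{-k/2}\,\mathbb P(C_A).
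$$

Summing over $A$ gives $\sum_A\mathbb P(C_A)\le e^{k/2}$.

(b) Let $v_A=\sum_{j\in A}\nabla f^j$, so that $\|v_A\|_*\le rL$. Put $\tilde C_A=C_A-(s1_A,\,tv_A)$. If $\tilde C_A$ meets $\tilde C_{A'}$ with $A\ne A'$, there are two triples which satisfy (3) and $c-c'=t(v_A-v_{A'})$. Applying (i) in both orders, we obtain

$$
\langle c-c',z-z'\rangle
=t\sum_{j\in A\setminus A'}[f^j(z)-f^j(z')]+t\sum_{j\in A'\setminus A}[f^j(z')-f^j(z)]
>\frac{ts}{2}=\varepsilon .
$$

This contradicts (ii), so the translated sets are again disjoint. Moreover,

$$
\mathbb P(\tilde C_A)\ge e^{-rs/\sigma-trL/\tau}\,\mathbb P(C_A)=e^{-k}\,\mathbb P(C_A).
\tag{4}
$$

Hence $\sum_A\mathbb P(C_A)\le e^k$.

(c) The gradients now vary with $z$, and each $C_A$ has to be split before it is translated. This is done in Appendix A. □

Only the coordinates of $b$ which belong to $A$ are moved. This is why $m$ does not appear in the bound.

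Gaussian perturbations can be used at a small additional cost. The next lemma is proved in Appendix A.

**Lemma 1.** Let the norm be Euclidean. In cases (a) and (b), Theorem 1 remains true if the conditions on the densities are replaced by the following. The $b^j$, and in case (b) the components of $c$, are independent Gaussian variables with arbitrary means. Their standard deviations are $\sigma\sqrt{\ln(m+1)}$ and $\tau\sqrt{r\ln(m+1)}$, respectively. □

The same replacement is then valid in Theorems 2 and 3.

## III. Active Sets of Parametric Programs

Let $\Theta\subset\{\theta\in\mathbb R^k: |\theta|\le\rho\}$ be closed. For $\theta\in\Theta$, consider

$$
\min\{f^0(z)+\langle\theta,h(z)\rangle+\langle c,z\rangle \mid z\in Z,\ Ez=e_0+D\theta,\ f^j(z)\le b^j,\ j\in\underline m\}.
\tag{5}
$$

The matrices $E,D$, the vector $e_0$ and the set $Z$ are not perturbed, and the equations may be absent. To let $\theta$ act on the inequalities, one includes a copy of $\theta$ among the variables and fixes it by the equations.

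**Assumption 4.** The functions $f^0:Z\to\mathbb R$ and $h:Z\to\mathbb R^k$ are continuous. For every $\theta\in\Theta$, the function $\phi=f^0+\langle\theta,h\rangle$ is convex with modulus $\mu$. That is, for $z,z'\in Z$ and $\alpha\in[0,1]$,

$$
\phi(\alpha z+(1-\alpha)z')\le\alpha\phi(z)+(1-\alpha)\phi(z')-\tfrac{\mu}{2}\alpha(1-\alpha)\|z-z'\|^2. \qquad\square
$$

The *active set* at $z$ is $A(z)=\{j\in\underline m\mid f^j(z)=b^j\}$. We call $(z,\lambda,\nu)$ a *Kuhn-Tucker point* of (5) if $z$ is feasible, $\lambda\ge0$ vanishes outside $A(z)$, and $z$ minimizes over $Z$ the Lagrangian

$$
\mathcal L(x)=f^0(x)+\langle\theta,h(x)\rangle+\langle c,x\rangle+\sum_{j\in\underline m}\lambda^jf^j(x)+\langle\nu,Ex\rangle .
\tag{6}
$$

Its *price* is the vector

$$
\pi=h(z)+D^T\nu\in\mathbb R^k.
\tag{7}
$$

When $\theta$ appears only in the cost, $\pi$ is the vector of the criteria which $\theta$ weights. When it appears only in the equations, $-\pi$ is a subgradient of the optimal value.

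Given $\Lambda>0$, let $N$ be the number of distinct sets $A(z)$ with at most $r$ elements which arise from Kuhn-Tucker points with $|\pi|\le\Lambda$, as $\theta$ ranges over all of $\Theta$. Solutions need not be unique, and a set which is optimal for only one value of $\theta$ is counted.

**Lemma 2.** Under Assumptions 1 and 2, with probability one, no $A(z)$ with $z\in Z$ has more than $\dim Z$ elements.

**Proof.** Let $d=\dim Z$. Any $d+1$ of the $f^j$ define a Lipschitz map from $Z$ into $\mathbb R^{d+1}$, whose image has measure zero. The corresponding components of $b$ have a joint density. □

Thus the choice $r=n$ excludes nothing. Our main result is the following.

**Theorem 2.** Under Assumptions 1–4, with $\eta$ given by (1),

$$
\mathbb E\,N\le 2e^k\left(1+\frac{4r}{k}\sqrt{\frac{\rho\Lambda}{\eta}}\right)^{k}.
\tag{8}
$$

**Proof.** To each Kuhn-Tucker point with $|\pi|\le\Lambda$ we attach the vector

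$$
u=\theta/\rho-\pi/\Lambda,\qquad |u|\le2 .
$$

Let $\delta=2\sqrt{\varepsilon/(\rho\Lambda)}$. By the usual volume argument, the ball of radius 2 in $\mathbb R^k$ can be covered by at most

$$
(1+8/\delta)^k=\left(1+\frac{4r}{k}\sqrt{\frac{\rho\Lambda}{\eta}}\right)^k
$$

balls of diameter $\delta$. This covering does not depend on $(b,c)$.

Fix one ball $U$ of the covering. Let $W_A$ consist of the triples $(b,c,z)$ for which (5), with data $(b,c)$ and some $\theta\in\Theta$, has a Kuhn-Tucker point $(z,\lambda,\nu)$ satisfying $A(z)=A$, $|\pi|\le\Lambda$ and $u\in U$. By continuity, $W_A$ is a projection of a Borel set. It suffices to verify hypotheses (i) and (ii) of Theorem 1.

Take two triples which satisfy (3), and mark by primes the quantities belonging to the second. Let $\tilde b$ be the common value in (3). For $j\in A$,

$$
f^j(z)=\tilde b^j+s,\qquad f^j(z')\le\tilde b^j+s .
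$$

If also $j\notin A'$, then $f^j(z')<\tilde b^j$. Hence

$$
f^j(z)-f^j(z')\ge0\quad(j\in A),\qquad f^j(z)-f^j(z')>s\quad(j\in A\setminus A').
\tag{9}
$$

This proves (i).

Since $z$ minimizes $\mathcal L$, which has modulus $\mu$, we have $\frac\mu2\|z-z'\|^2\le\mathcal L(z')-\mathcal L(z)$. By (9), the terms containing $\lambda$ contribute a nonpositive amount to the right-hand side. Also $E(z'-z)=D(\theta'-\theta)$. Therefore

$$
\tfrac\mu2\|z-z'\|^2\le f^0(z')-f^0(z)+\langle\theta,h(z')-h(z)\rangle+\langle c,z'-z\rangle+\langle D^T\nu,\theta'-\theta\rangle .
$$

Adding the same inequality with the two points exchanged gives

$$
\mu\|z-z'\|^2+\langle c-c',z-z'\rangle\le-\langle\theta-\theta',\pi-\pi'\rangle .
\tag{10}
$$

Finally, apply $\langle x,y\rangle\le|x+y|^2/4$ to $x=(\theta-\theta')/\rho$ and $y=-(\pi-\pi')/\Lambda$. The right-hand side of (10) is then at most

$$
\frac{\rho\Lambda}{4}|u-u'|^2\le\frac{\rho\Lambda\delta^2}{4}=\varepsilon .
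$$

This proves (ii). □

The model also applies when the parameters enter nonlinearly, or alter the constraint gradients. Consider

$$
\min\{f^0(z,\theta)+\langle c,z\rangle\mid z\in Z,\ f^j(z,\theta)\le b^j,\ j\in\underline m\}.
\tag{11}
$$

Active sets and Kuhn-Tucker points are defined as before. Let $N'$ count the active sets with at most $r$ elements which arise, for some $\theta\in\Theta$, from Kuhn-Tucker points with $1+\sum_j\lambda^j\le\Lambda$.

**Theorem 3.** Suppose that, for every $\theta\in\Theta$, Assumptions 1–3 hold for the functions $f^j(\cdot,\theta)$, with the same case and constants. Suppose that $f^0(\cdot,\theta)$ is continuous and convex on $Z$ with modulus $\mu$, and that

$$
|f^j(z,\theta)-f^j(z,\theta')|\le K|\theta-\theta'|\qquad(z\in Z,\ \theta,\theta'\in\Theta,\ j=0,\dots,m).
$$

Then

$$
\mathbb E\,N'\le2e^k\left(1+\frac{8r^2\rho K\Lambda}{k^2\eta}+\frac{32r\rho K}{k\sigma}\right)^k .
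\tag{12}
$$

**Proof.** Let $\delta=\min\{\varepsilon/(2K\Lambda),\,s/(4K)\}$. Cover $\Theta$ by at most $(1+4\rho/\delta)^k$ closed subsets of diameter at most $\delta$. Fix one subset and a point $\theta_0$ in it. Define $W_A$ as in the preceding proof, using the Kuhn-Tucker points counted by $N'$ whose parameter lies in this subset. We apply Theorem 1 to the functions $f^j(\cdot,\theta_0)$.

For two triples satisfying (3), write $g^j=f^j(z,\theta)$ and $g'^j=f^j(z',\theta')$. As in (9), $g^j-g'^j$ is nonnegative on $A$ and exceeds $s$ on $A\setminus A'$. Replacing $\theta$ and $\theta'$ by $\theta_0$ changes this difference by at most $2K\delta\le s/2$. This proves (i).

Since $f^j(z',\theta)\le g'^j+K\delta$ for $j=0,\dots,m$, minimality of the Lagrangian gives

$$
\tfrac\mu2\|z-z'\|^2\le g'^0-g^0+\langle c,z'-z\rangle+\Lambda K\delta .
$$

Adding the exchanged inequality proves (ii), because $2\Lambda K\delta\le\varepsilon$. Summing over the covering gives (12). □

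By the proof of Lemma 2, the choice $r=n+k$ excludes nothing in Theorem 3.

For $\tau=\sigma$, the bounds (8) and (12) grow like $\sigma^{-k}$ and $\sigma^{-2k}$, apart from the logarithm in case (c). Neither exponent can be lowered, even at the expense of polynomial factors in $n$ and $m$.

**Theorem 4.** Fix $k$. Along a sequence $\sigma\to0$, there are instances with the following properties. They have Laplace perturbations of scale $\sigma=\tau$, the numbers $n,m,\rho$ are $O(\ln(1/\sigma))$, and the other constants do not depend on $\sigma$.

(i) For (5), in each of the cases (a), (b) and (c), $\mathbb E N\ge\sigma^{-k}/\ln^{O(k)}(1/\sigma)$.

(ii) For (11), in case (a), $\mathbb E N'\ge\sigma^{-2k}/\ln^{O(k)}(1/\sigma)$. □

The proof is in Appendix B. We also show there that the count can be exponential if either perturbation is omitted in case (b), or if the restriction on the price is omitted in case (a).

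## IV. Applications

### Steering between phase I and phase II

Consider the minimization of $f^0$ over $\{z\in Z\mid f^j(z)\le b^j,\ j\in\underline m\}$, starting from any $z_0\in Z$. In the notation of [1], let

$$
\psi_0(z)=\max\{0,\ f^j(z)-b^j,\ j\in\underline m\},\qquad J_0(z)=\{j\mid f^j(z)-b^j=\psi_0(z)\}.
$$

For $w\in[0,1]$ and $\gamma\in[0,\bar\gamma]$, consider

$$
\min_{z\in Z}\ \ wf^0(z)+(1-w)\tfrac\mu2|z-z_0|^2+\gamma\psi_0(z).
\tag{13}
$$

At $(w,\gamma)=(0,0)$ the solution is $z_0$. At $(1,\bar\gamma)$ it solves the constrained problem, provided that this problem has multipliers whose sum is less than $\bar\gamma$. Raising $\gamma$ first and $w$ afterwards separates the two phases, and other routes combine them. The next bound covers all routes at once, including those chosen after $b$ is known.

**Corollary 1.** Let Assumptions 1 and 2 hold for the Euclidean norm. Let $f^0$ be continuous and convex on $Z$ with modulus $\mu>0$, and suppose that $|f^0(z)-\frac\mu2|z-z_0|^2|\le H$ on $Z$. Consider all the solutions $z$ of all the problems (13) which satisfy $\psi_0(z)\le v$. The expected number of distinct sets $J_0(z)$ among them is at most

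$$
2e^2\left(1+\frac{8(n+1)}{\sigma}\sqrt{\frac{(1+L^2)(1+\bar\gamma+\mu v)(H+v)}{\mu}}\right)^2 .
$$

**Proof.** Use the variables $(z,y)\in Z\times[0,\infty)$ and the constraints $f^j(z)-y\le b^j$, which are $\sqrt{1+L^2}$-Lipschitz. Take the cost

$$
\tfrac\mu2|z-z_0|^2+\tfrac\mu2y^2+\theta^1\big(f^0(z)-\tfrac\mu2|z-z_0|^2\big)+\theta^2y,
$$

with $(\theta^1,\theta^2)\in[0,1]\times[-\mu v,\bar\gamma]$.

Let $\hat z$ solve (13), with $\hat y=\psi_0(\hat z)\le v$, and put $\theta=(w,\gamma-\mu\hat y)$. The terms in $y$ then equal $\gamma y+\frac\mu2(y-\hat y)^2$ plus a constant. Hence $(\hat z,\hat y)$ is optimal, and its active set is $J_0(\hat z)$. Multipliers exist because a large $y$ gives a Slater point. Apply Theorem 2, case (a), with $k=2$, $r=n+1$, $\rho=1+\bar\gamma+\mu v$ and $\Lambda=H+v$. □

### Explicit predictive control

Consider a linear discrete-time system with $k$ states, $d$ inputs and horizon $T$. Let $Z$ be the space of its state-input trajectories, so that $\dim Z=k+dT$. Let $V(\theta)$ be the least value of $f^0$ over the trajectories which start at $\theta$ and satisfy $f^j(z)\le b^j$, $j\in\underline m$. We set $V(\theta)=\infty$ if there is no such trajectory. For $\bar V,\delta>0$, let

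$$
X=\{\theta:\ |\theta|\le1,\ \ V(\theta')\le\bar V\text{ whenever }|\theta'-\theta|\le\delta\}.
$$

**Corollary 2.** Let Assumptions 1 and 2 hold for the Euclidean norm, with $L=1$. Let $f^0\ge0$ be convex on $Z$ with modulus $\mu>0$. Then the expected number of optimal active sets for initial states in $X$ is at most

$$
2e^k\left(1+\frac{16(k+dT)}{k\sigma}\sqrt{\frac{\bar V}{\mu\delta}}\right)^k .
$$

**Proof.** Write the initial condition as $Ez=\theta$, and take $h=0$, $c=0$. The optimal value is a nonnegative convex function of $(b,\theta)$. The projection of its domain onto the space of $b$ is convex, so with probability one $b$ is not on the boundary of this projection.

If $\theta\in X$, then $b$ is interior to the projection and $\theta$ is interior to the domain of $V$. Hence $(b,\theta)$ lies in the relative interior of the joint domain, and a subgradient exists there [20, Theorems 6.8 and 23.4]. Its negative supplies the multipliers $(\lambda,\nu)$.

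The price is $\nu$, and $V(\theta')\ge V(\theta)-\langle\nu,\theta'-\theta\rangle$ for all $\theta'$. If $\nu\ne0$, the choice $\theta'=\theta-\delta\nu/|\nu|$ gives $|\nu|\le\bar V/\delta$. Apply Lemma 2 and Theorem 2, case (a). □

For a quadratic cost and affine constraints, each active set determines one affine control law, as in [2]. Thus, for fixed $k,d,\bar V,\mu,\delta$ and $\sigma\le1$, a random tightening of the constraints leaves an expected $O((T/\sigma)^k)$ affine laws on $X$. The dynamics and the cost are unchanged.

### Projections of polytopes

**Corollary 3.** Let $P=\{z\in\mathbb R^n\mid f^j(z)\le b^j,\ j\in\underline m\}$, where the $f^j$ are affine and Assumptions 1 and 2 hold. Let $G$ be a $(k+1)\times n$ matrix whose rows are independent of each other and of $b$, each with a density as in Assumption 3(b). Let $F$ be the number of nonempty proper faces of $G(P)$ if $G(P)\subset[-\Lambda,\Lambda]^{k+1}$, and let $F=0$ otherwise. Then

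$$
\mathbb E F\le4(k+1)e^k\left(1+12n\sqrt{\frac{L\Lambda}{k\sigma\tau}}\right)^k .
$$

**Proof.** Each such face is the set of minimizers over $G(P)$ of a linear function whose coefficients lie in $[-1,1]$, one of them being $\pm1$. Its inverse image in $P$ is a face of $P$, and is determined by the active set of a relative interior point.

Fix the position $i$ and the sign of the coefficient $\pm1$, and condition on all the rows except the $i$-th. Let $c$ be the $i$-th row with that sign, let $h$ consist of the other rows, and let $f^0=0$. Theorem 2, case (b), applies with $r=n$, $\rho=\sqrt k$ and price bound $\sqrt k\Lambda$. Sum over the $2(k+1)$ choices. □

## V. Conclusions

For a fixed number of parameters, a convex program with Lipschitz constraints and bounded prices has polynomially many optimal active sets, in expectation, after a small perturbation of its constraint bounds. In the absence of strong convexity, the cost must be perturbed as well, and for nonlinear constraints we then need a bounded domain.

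The argument has two parts. Parameters and prices together divide the solutions into a small number of nonrandom classes. Within one class, the events that different active sets occur become disjoint after a short translation of the data.

We have not shown that the exponent of $r$ is sharp. Our results count distinct active sets at exact solutions. They do not bound the number of times a route returns to an active set, or the number of iterations of the algorithms in [1]. Nonconvex programs are not covered.

## Appendix A

**Proof of Theorem 1, case (c).** Let $g=s/2$ and $\alpha=g/(8n\ell)$. By (1) and (2), $\varepsilon=t\alpha/4$.

*Affine minorants.* Choose $z_1,\dots,z_Q\in Z$ such that every point of $Z$ is within $g/(16rL)$ of one of them. The volume argument permits $Q\le(1+32rLR/g)^n$. Since $g=k\sigma/(4r)$ and $k\ge1$, it follows that $4Q\le e^{n\ell}$.

For each $A$, the function $\phi_A=\sum_{j\in A}f^j$ is convex and $rL$-Lipschitz. Let $l_{A,i}$ be an affine minorant of $\phi_A$ which is exact at $z_i$, and let $v_{A,i}$ be its gradient. Then $\|v_{A,i}\|_*\le rL$, and

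$$
\max_i l_{A,i}(z)\ge\phi_A(z)-g/8\qquad(z\in Z).
\tag{A1}
$$

*Splitting.* Let $\xi_1,\dots,\xi_Q$ be independent exponential variables of mean $\alpha$, independent of $(b,c)$. They are used only in the proof. We say that $z$ has *label* $(A,i)$ if

$$
l_{A,i}(z)\ge\phi_A(z)-g/4,
\tag{A2}
$$

$$
l_{A,i}(z)+\xi_i\ge l_{A,i'}(z)+\xi_{i'}+\alpha/4\qquad\text{for all }i'\ne i.
\tag{A3}
$$

Fix $A$ and $z$, and put $Y_i=\max_{i'\ne i}[l_{A,i'}(z)+\xi_{i'}]-l_{A,i}(z)$. Since $Y_i$ is independent of $\xi_i$,

$$
\mathbb P(\xi_i\ge Y_i+\alpha/4)\ge e^{-1/4}\,\mathbb P(\xi_i\ge Y_i).
$$

As $i$ varies, the events on the left are disjoint and those on the right cover the probability space. Hence (A3) holds for some $i$ with probability at least $e^{-1/4}$.

The probability that some $\xi_i$ exceeds $g/8$ is at most $Qe^{-n\ell}\le1/4$. If none does, (A1) and (A3) imply (A2). Thus $z$ has a label of the form $(A,i)$ with probability at least $e^{-1/4}-1/4>1/2$.

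Let $C_{A,i}(\xi)$ be the set of $(b,c)$ such that $(b,c,z)\in W_A$ for some $z$ with label $(A,i)$. Every fixed $(b,c)\in C_A$ belongs to some $C_{A,i}(\xi)$ with probability at least $1/2$. By Fubini's theorem,

$$
\sum_A\mathbb P(C_A)\le2\,\mathbb E_\xi\sum_{A,i}\mathbb P(C_{A,i}(\xi)).
\tag{A4}
$$

*Disjointness.* Fix $\xi$, and translate $C_{A,i}(\xi)$ by $-(s1_A,\,tv_{A,i})$. Suppose that the translates for two different labels $(A,i)$ and $(A',i')$ meet. Write $v=v_{A,i}$ and $v'=v_{A',i'}$. There are then triples with these labels which satisfy (3) and $c-c'=t(v-v')$. Hypothesis (ii) gives

$$
\langle v-v',z-z'\rangle\le\alpha/4 .
\tag{A5}
$$

If $A=A'$, then $i\ne i'$. Adding (A3) for $z$ and for $z'$ gives $\langle v-v',z-z'\rangle\ge\alpha/2$, which contradicts (A5).

If $A\ne A'$, then (A2) and $l_{A,i}\le\phi_A$ give

$$
\langle v,z-z'\rangle\ge\phi_A(z)-\phi_A(z')-g/4 .
$$

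Add the corresponding inequality for $v'$. The terms with $j\in A\cap A'$ cancel. At least one term remains, and each remaining term exceeds $g$ by (i). Hence $\langle v-v',z-z'\rangle>g/2>\alpha/4$, which again contradicts (A5).

The translates are therefore disjoint. As in (4), $\sum_{A,i}\mathbb P(C_{A,i}(\xi))\le e^k$, and (A4) completes the proof. □

**Proof of Lemma 1.** The disjointness of the sets $\tilde C_A$ does not depend on the distribution. Let $B=r\ln(m+1)$, so that there are at most $e^B$ sets $A$.

In coordinates in which the data are standard Gaussian, the translation $y_A$ from $C_A$ to $\tilde C_A$ satisfies

$$
|y_A|^2\le\frac{rs^2}{\sigma^2\ln(m+1)}+\frac{(trL)^2}{\tau^2B}=\frac{k^2}{2B}.
$$

The second term is absent in case (a). For $q>1$, the likelihood ratio of this translation has $L^q$ norm $\exp((q-1)|y_A|^2/2)$. With $q=1+2B/k$, Hölder's inequality gives

$$
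\mathbb P(C_A)\le e^{k/2}\,\mathbb P(\tilde C_A)^{1-1/q}.
$$

By disjointness and Hölder's inequality for sums, $\sum_A\mathbb P(\tilde C_A)^{1-1/q}\le e^{B/q}\le e^{k/2}$. Hence $\sum_A\mathbb P(C_A)\le e^k$. □

## Appendix B

We use the maximum norm and take $r=n$. Components are written as subscripts. The perturbations are independent Laplace variables of scale $\sigma$, each of which exceeds $\zeta$ in absolute value with probability $e^{-\zeta/\sigma}$. The nominal value of $b$ is zero.

In the variables $z_0,\dots,z_q$, with $\alpha>0$, consider

$$
\min\Big\{\tfrac\mu2|z|^2+\langle c,z\rangle+\theta z_0\ \Big|\ \pm(\alpha z_{j-1}-a_j)-z_j\le b_j^\pm,\ j=1,\dots,q\Big\}.
\tag{B1}
$$

The price is $z_0$. Given signs $\omega\in\{\pm1\}^q$ and a value of $z_q$, define for $j=q,\dots,1$

$$
z_{j-1}=\frac{a_j+\omega_j(z_j+b_j^{\omega_j})}{\alpha},\qquad
\lambda_j=c_j+\mu z_j+\alpha\omega_{j+1}\lambda_{j+1},
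\tag{B2}
$$

where the last term is omitted for $j=q$. Put $\theta=-(c_0+\mu z_0+\alpha\omega_1\lambda_1)$.

**Proposition 1.** Suppose that $\lambda_j\ge0$ and $z_j>\max\{|b_j^+|,|b_j^-|\}$ for $j=1,\dots,q$. Then (B2) defines a Kuhn-Tucker point of (B1) whose active constraints are exactly those with the signs $\omega_j$.

**Proof.** By (B2), these constraints hold with equality and the gradient of the Lagrangian vanishes. The other constraint with index $j$ has left-hand side $-2z_j-b_j^{\omega_j}$, which is less than $b_j^{-\omega_j}$. □

**Proof of Theorem 4(i).** Take $\alpha=1$, $a_j=2^{-j}$ and $z_q=2^{-q-1}$. The nominal costs are $c_0=0$ and $c_j=(q+1-j)2^{-j}$ for $j\ge1$. In case (a), take $\mu=1/2$ and leave $c$ unperturbed. In the other cases, take $\mu=0$ and perturb $c$.

Suppose that all perturbations are at most $\zeta=2^{-q-2}/(q+1)$ in absolute value. Let $m_j=2^{-q-1}-(q-j)\zeta$, which exceeds $\zeta$. For every $\omega$, backward induction in (B2) gives

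$$
m_j\le z_j\le2^{-j}-m_j\qquad(j=0,\dots,q).
$$

Consequently, with $\lambda_{q+1}=0$,

$$
|\lambda_{j+1}|\le\sum_{i>j}|c_i+\mu z_i|\le(q-j+\tfrac12)2^{-j}+(q-j)\zeta .
$$

It follows that $\lambda_j\ge2^{-j-1}-(q-j+1)\zeta>0$ for $j\ge1$, and that $|\theta|\le q+2$. By Proposition 1, all $2^q$ active sets arise, with prices in $[0,1]$. The points constructed lie in the unit cube, which serves as $Z$ in case (c).

Now take $k$ independent copies, each with its own parameter. Then $n=k(q+1)$, $m=2kq$, $L=2$, $\rho=\sqrt k(q+2)$ and $\Lambda=\sqrt k$. There are at most $4kq$ perturbations. For $\sigma=\zeta/\ln(8kq)$, they are all at most $\zeta$ in absolute value with probability at least $1/2$. Hence

$$
\mathbb EN\ge\tfrac12\,2^{kq}=\tfrac12\big[4\sigma(q+1)\ln(8kq)\big]^{-k}.
$$

Since $q\le\log_2(1/\sigma)$, letting $q\to\infty$ proves (i). □

**Proof of Theorem 4(ii).** Let $a=2^{-(q+1)/2}$ and $Z=[-a,a]^q$. As $\theta$ runs through $[0,1]$, let $p(\theta)$ move at constant speed along edges of $Z$, visiting each vertex once. Take

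$$
f^0(z,\theta)=\tfrac12|z|^2-\langle p(\theta),z\rangle,\qquad f^j(z,\theta)=z_j,\qquad c=0 .
$$

The path has $\ell_1$ length at most $2a2^q$, so we may take $K=2a^22^q=1$.

Suppose that all $|b_j|<a$. When $p(\theta)$ is a vertex, the solution is $z_j=\min\{p_j,b_j\}$ and its active set is $\{j\mid p_j=a\}$. The multipliers sum to at most $2qa\le2$. Thus all $2^q$ subsets arise.

Take $k$ copies, so that $\rho=K=\sqrt k$ and $\Lambda=1+2k$. For $\sigma=a/\ln(2kq)$, the condition on $b$ holds with probability at least $1/2$. Hence

$$
\mathbb EN'\ge\tfrac12\,2^{kq}=\tfrac12\big[2\sigma^2\ln^2(2kq)\big]^{-k}. \qquad\square
$$

We end with three examples which show the need for the hypotheses of Theorem 2. In each, the stated bounds on the perturbations hold with probability at least $1/2$ for a scale of order $1/\ln q$, and $2^q$ active sets then arise.

*A linear program whose cost is not perturbed.* In (B1), take $\mu=0$, $\alpha=a_j=4$, $c_0=0$, $c_j=10^{-j}$ for $j\ge1$, and $z_q=1$. If all $|b_j^\pm|\le1/4$, induction gives $z_j\in[1/2,3/2]$ and $\lambda_j\in[c_j/5,2c_j]$. Proposition 1 applies to every $\omega$, with $|\theta|\le1$ and price at most $3/2$.

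*A linear program whose bounds are not perturbed.* Take $\mu=0$, $\alpha=1/4$, $a_j=10^{-j}$, $b=0$ and $z_q=0.8\cdot10^{-q}$. If $|c_0|\le1/2$ and $|c_j-1|\le1/2$ for $j\ge1$, induction gives $0<z_j\le0.8\cdot10^{-j}$ and $\lambda_j\in[0,2]$. Proposition 1 applies to every $\omega$, with $|\theta|\le1$ and price at most 1.

*A strongly convex program whose price is not restricted.* Keep the constraints of the first example, and minimize $\frac12|z|^2$ subject also to $z_0=\theta_1$ and $\sum_{j\ge1}10^{-j}z_j=\theta_2$. Let $z^\omega$ be the point constructed in that example, and choose $\theta$ so that $z^\omega$ satisfies the two equations. Then $|\theta|\le2$.

Any feasible point has the same cost as $z^\omega$ in the linear program for which $z^\omega$ is optimal. Since the multipliers of that program are positive, the constraints with signs $\omega_j$ are active at such a point. These equalities and $z_0=\theta_1$ determine it. Thus $z^\omega$ is the only feasible point, and hence the solution, for each of the $2^q$ choices of $\omega$.

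## REFERENCES

[1] E. Polak, R. Trahan and D. Q. Mayne, "Combined Phase I, Phase II Methods of Feasible Directions," Memorandum UCB/ERL M77/39, University of California, Berkeley, 1977.

[2] A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos, "The Explicit Linear Quadratic Regulator for Constrained Systems," Automatica, Vol. 38, 2002, pp. 3-20.

[3] K. G. Murty, "Computational Complexity of Parametric Linear Programming," Mathematical Programming, Vol. 19, 1980, pp. 213-219.

[4] J. Mairal and B. Yu, "Complexity Analysis of the Lasso Regularization Path," Proceedings of ICML, 2012.

[5] D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," Journal of the ACM, Vol. 51, 2004, pp. 385-463.

[6] D. Dadush and S. Huiberts, "A Friendly Smoothed Analysis of the Simplex Method," arXiv:1711.05667.

[7] S. Huiberts, Y. T. Lee and X. Zhang, "Upper and Lower Bounds on the Smoothed Complexity of the Simplex Method," arXiv:2211.11860.

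[8] E. Bach and S. Huiberts, "Optimal Smoothed Analysis of the Simplex Method," arXiv:2504.04197.

[9] J. A. Kelner and D. A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," Proceedings of STOC, 2006.

[10] E. Bach, A. E. Black, S. Huiberts and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book," arXiv:2510.21613.

[11] Y. Li and Y. Singer, "The Well-Tempered Lasso," Proceedings of ICML, 2018.

[12] H. Röglin and S.-H. Teng, "Smoothed Analysis of Multiobjective Optimization," Proceedings of FOCS, 2009.

[13] A. Moitra and R. O'Donnell, "Pareto Optimal Solutions for Smoothed Analysts," Proceedings of STOC, 2011.

[14] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic Minimizing Behavior in Semi-Algebraic Optimization," arXiv:1504.07694.

[15] N. Ta-Shma, "A Simple Proof of the Isolation Lemma," Electronic Colloquium on Computational Complexity, 2015.

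[16] G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," Duke Mathematical Journal, Vol. 29, 1962, pp. 341-346.

[17] R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," Journal of Approximation Theory, Vol. 10, 1974, pp. 227-236.

[18] G. L. Miller, R. Peng and S. C. Xu, "Parallel Graph Decompositions Using Random Shifts," Proceedings of SPAA, 2013.

[19] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Mathematics of Operations Research, Vol. 26, 2001, pp. 193-205.

[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.
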